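# Minimax Rates for the Sublinear Attachment Exponent in Fixed-Node Networks with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hub can owe its degree to preferential attachment (PA) or to a large intrinsic weight. We determine how accurately one ordered edge history separates these causes in the directed PA model of Li and Wang, with $N$ fixed nodes and $T$ edges. The exponent $\alpha$ lies in a compact subinterval of $(0,1)$, the unknown out-weights are within a fixed factor $K\ge3$ of one another, and the in-weights are arbitrary. The value $\alpha_*=0.438\ldots$ plays a special role and is assumed not to be an endpoint of the interval. We obtain the minimax rate for $\alpha$, up to constants, for all $N\ge3$ and $T\ge1$. Uniformly consistent estimation is possible exactly when $T\gg N^{4/5}$ if the interval contains $\alpha_*$, and exactly when $T\gg N^{3/4}$ if it does not. For large mean degree $d=T/N$, the optimal error has order $(N\log d)^{-1/2}$, $(N\log^2d)^{-1/2}$ or $(Nd^{2\alpha-1})^{-1/2}$, according as $\alpha$ is below, at or above $1/2$. Two explicit estimators attain these rates without estimating any weight. If the in-weights also have bounded ratio, the thresholds are unchanged, and the rates are unchanged whenever $\log T=O(N)$.

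**Index Terms:** Preferential attachment, node fitness, nonlinear Pólya urns, minimax estimation, incidental parameters.

## I. Introduction

Activity in transportation and communication networks is concentrated on a few nodes. Preferential attachment attributes this concentration to feedback from past edges [2], while fitness models attribute part of it to lasting differences between nodes [3]. The distinction matters because an early advantage is amplified only through feedback. It is also hard to draw from data. A linear Pólya urn with equal weights, for example, has the same law as independent sampling with random weights.

Li and Wang [1] combine both mechanisms on a fixed vertex set. Node $i$ is chosen with probability proportional to $w_i(D_i+1)^\alpha$, where $D_i$ is its current degree and $w_i$ is a latent weight. They prove that the out-degree proportions converge to a vector proportional to $(w_i^{1/(1-\alpha)})$. This limit is compatible with every sublinear exponent, so they propose a profile likelihood based on the order of the edges. In their simulations with $N=50$ and $\alpha=0.5$, it returns about $0.33$ from $20{,}000$ edges and $0.43$ from $50{,}000$ edges. Their analysis leaves open whether $\alpha$ can be estimated consistently, and from how many edges. The question affects the whole fit, since the reconstructed log out-weights scale with $1-\alpha$.

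We answer it for exponents in a compact subinterval of $(0,1)$ and out-weights of bounded ratio. There are three contributions.

1. We find the minimax rate for every $N\ge3$ and $T\ge1$ when the in-weights are unrestricted. The upper and lower bounds differ only by constants. Restricting the in-weights to bounded ratio changes the rate by at most a factor of order $1+N^{-1}\log T$.
2. We identify the number of edges needed for uniform consistency. It is $N^{4/5}$ when $\alpha_*$ is interior to the parameter interval and $N^{3/4}$ when $\alpha_*$ is outside it. Thus the exponent can be learned while almost all nodes are still isolated. The larger threshold comes from an exact symmetry that exchanges reinforcement and heterogeneity.
3. We construct two estimators that together attain the rate. Each requires a one-dimensional search and uses only the sources of the edges.

Section II discusses earlier work and Section III fixes the model. Section IV states the rates, Section V defines the estimators, and Section VI concludes. All proofs are in the supplement.

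## II. Related Work

### A. Inference for PA

For growing networks without latent weights, estimation theory is available for linear [5], general sublinear [6] and parametric [7] attachment functions. Pham, Sheridan and Shimodaira [4] estimate attachment and fitness jointly by a regularized likelihood. That method and the profile likelihood of [1] are the closest procedures to ours in purpose. Neither comes with a convergence rate for the exponent or a lower bound.

### B. Inference for Reinforced Urns

Le Goff and Soulier [8] estimate the exponent and offset of a symmetric two-color urn from many independent paths of fixed length. Bercu and Laulin [9] estimate the memory of the elephant random walk from one path. They find logarithmic, squared-logarithmic and polynomial information in its three regimes, so this trichotomy is known for a linear model with no nuisance parameter. We show that the same orders hold per node in a nonlinear model with $N$ unknown weights, uniformly in $N$. We use Rubin's exponential embedding [10] throughout.

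### C. True and Spurious Contagion

The problem of separating reinforcement from heterogeneity goes back to Feller [11] and Bates and Neyman [12]. Abbring, Chiappori and Pinquet [13] test for occurrence dependence under unobserved heterogeneity, using the timing of insurance claims. Our sparse analysis also compares the event times of units with few events. The differencing in Section V-A is inspired by the treatment of multiplicative effects in panel data [14], [15]. Lower bounds by moment matching are standard for symmetric properties of distributions [16]. Here the order of the observations carries information and must be matched as well.

## III. Network Model

There are $N\ge3$ nodes with positive out-weights $w_i$ and in-weights $\tilde w_i$. Let $D_i(t)$ and $\tilde D_i(t)$ be the out- and in-degrees after $t$ edges, starting from zero. As in [1], edge $t+1$ has source $I_{t+1}=i$ and target $j\ne i$ with conditional probability

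$$
\frac{w_i(D_i(t)+1)^\alpha}{\sum_l w_l(D_l(t)+1)^\alpha}\cdot
\frac{\tilde w_j(\tilde D_j(t)+1)^\alpha}{\sum_{l\ne i}\tilde w_l(\tilde D_l(t)+1)^\alpha}. \tag{1}
$$

We observe the first $T$ edges in order, and write $d=T/N$.

Fix $K\ge3$ and $\mathcal A=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<1$. We assume that $\alpha\in\mathcal A$ and that $w$ belongs to

$$
\mathcal W_K=\{w\in(0,\infty)^N:\max_iw_i\le K\min_iw_i\}.
$$

The function $g(\alpha)=(2^{\alpha+1}-1)/3^\alpha$ has a single critical point, a maximum, at

$$
\alpha_*=\log_2\frac{\log3}{\log(9/4)}=0.438\ldots
$$

We assume throughout that $\alpha_*$ is not an endpoint of $\mathcal A$, and set

$$
n=3\ \text{ if }\alpha_*\in\mathcal A,\qquad n=2\ \text{ if }\alpha_*\notin\mathcal A.
$$

Positive constants $c,C$ depend only on $(\mathcal A,K)$. A subscript $\delta$ indicates further dependence on $\delta$. For $x\in\mathbb R^N$ we write $\langle x\rangle=N^{-1}\sum_ix_i$. Products and powers of vectors are coordinatewise.

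## IV. Theoretical Properties

Define

$$
J_\alpha(d)=\sum_{1\le j\le k\le d}\frac1{k^2}\Big(\frac kj\Big)^{2\alpha},\qquad
\rho_\alpha=\begin{cases}\min\{1,(Nd^{\,n+2})^{-1/2}\},&d\le1,\\[2pt] \{NJ_\alpha(d)\}^{-1/2},&d\ge1.\end{cases} \tag{2}
$$

For fixed $\alpha$ and $d\to\infty$,

$$
J_\alpha(d)\sim\begin{cases}(1-2\alpha)^{-1}\log d,&\alpha<1/2,\\ \tfrac12\log^2d,&\alpha=1/2,\\ \zeta(2\alpha)(2\alpha-1)^{-1}d^{2\alpha-1},&\alpha>1/2.\end{cases}
$$

The next two theorems show that $\rho_\alpha$ is the minimax rate.

**Theorem 1 (Upper bound).** *For every $\delta\in(0,1)$, $N\ge3$ and $T\ge1$ there is an estimator $\hat\alpha$, computed from $I_1,\dots,I_T$ and $(N,\mathcal A,K,\delta)$, such that*

$$
\mathbb P(|\hat\alpha-\alpha|>C_\delta\,\rho_\alpha)\le\delta
$$

*for all $\alpha\in\mathcal A$, $w\in\mathcal W_K$ and $\tilde w\in(0,\infty)^N$.*

**Theorem 2 (Lower bound).** *Let $N\ge3$, $T\ge1$ and $\omega=1+N^{-1}\log T$. Every estimator $\hat\alpha$ based on the full ordered history satisfies*

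$$
\sup_{\alpha\in\mathcal A,\ w\in\mathcal W_K,\ \tilde w\in(0,\infty)^N}\mathbb P(|\hat\alpha-\alpha|\ge c\rho_\alpha)\ge\tfrac14, \tag{3}
$$

$$
\sup_{\alpha\in\mathcal A,\ w,\tilde w\in\mathcal W_K}\mathbb P(|\hat\alpha-\alpha|\ge c\rho_\alpha/\omega)\ge\tfrac14. \tag{4}
$$

**Corollary 1 (Number of edges required).** *Along any sequence of pairs $(N,T)$, and over either parameter class in Theorem 2, a uniformly consistent estimator of $\alpha$ exists if and only if*

$$
T/N^{4/5}\to\infty\ \text{ when }\alpha_*\in\mathcal A,\qquad T/N^{3/4}\to\infty\ \text{ when }\alpha_*\notin\mathcal A.
$$

For $d\ge1$ the lower bound holds near every exponent, so each of the three forms of $J_\alpha$ is sharp. This is the content of the following statement, in which KL denotes the Kullback–Leibler divergence.

**Proposition 1 (Local information).** *Let $T\ge N$ and $\alpha,\alpha'\in\mathcal A$.*

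*(i) For every $w\in\mathcal W_K$, the KL of the source sequence under $(\alpha,w)$ relative to $(\alpha',w^{(1-\alpha')/(1-\alpha)})$ is at most $C(\alpha-\alpha')^2NJ_\alpha(d)$.*

*(ii) If all out- and in-weights equal one, the KL of the full history under $\alpha$ relative to $\alpha'$ is at most $C\omega^2(\alpha-\alpha')^2NJ_\alpha(d)$.*

**Remark 1 (Origin of $\alpha_*$).** In a sparse history, the numbers of nodes of small degree can be matched by changing the weights. The positions of the degree-one nodes only fix the time scale. The first usable signal is a bias of order $d$ in the positions of the degree-two nodes. There are of order $Nd^2$ such nodes, which gives information of order $Nd^4$.

This bias depends on a reinforcement term and a heterogeneity term only through their sum and product; see (S14). Two exponents with the same value of $g$ can exchange these terms, and such pairs exist in $\mathcal A$ exactly when $\alpha_*\in\mathcal A$. One must then use the degree-three nodes, whose information has order $Nd^5$.

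**Remark 2 (Gaussian-process weights).** In [1], the log-weights are values of a Gaussian field with exponential covariance. Suppose its mean is bounded and the nodes lie in a fixed compact set. The field is then almost surely bounded, so $\mathbb P(w\notin\mathcal W_K)\to0$ as $K\to\infty$, uniformly in $N$ and in the locations. Theorem 1 therefore applies to that model. Theorem 2 concerns the worst case over weights, and does not exclude gains from a correctly specified spatial prior.

**Remark 3 (Longer histories).** In the experiment quoted in Section I, raising $T$ from $20{,}000$ to $50{,}000$ raises $J_{1/2}(d)$ from about $22.4$ to $28.8$. The rate $\rho_{1/2}$ improves by only $12\%$.

## V. Parameter Estimation

For a trial exponent $\beta\in\mathcal A$, let

$$
H_\beta(l)=\sum_{j=1}^lj^{-\beta}.
$$

By (1), the expected increment of $H_\alpha(D_i)$ is $w_i$ times a factor common to all nodes. Both estimators rest on this fact.

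### A. Dyadic Estimator for Dense Histories

Let $k_m=2^m$, $D_{im}=D_i(Nk_m)$ and $L=\lfloor\log_2d\rfloor-2$. Define

$$
A_{im}(\beta)=H_\beta(D_{im})-H_\beta(D_{i,m-1}),\qquad s_{im}(\beta)=\frac{A_{im}(\beta)}{\langle A_m(\beta)\rangle},\qquad V_{im}=\frac{2D_{i,m-1}}{D_{im}}-1,
$$

with $V_{im}=0$ if $D_{im}=0$. At $\beta=\alpha$, the share $s_{im}$ estimates the same normalized weight for every $m$. A later change in this share should then be nearly uncorrelated with $V_{im}$, which records whether the edges of node $i$ came early. Let $\hat\alpha_{\rm dy}$ minimize $|G(\beta)|$ over $\mathcal A$, where

$$
G(\beta)=\sum_{m=1}^Lk_m\sum_{i=1}^NV_{im}\{s_{i,m+1}(\beta)-s_{i,m+2}(\beta)\}. \tag{5}
$$

**Proposition 2.** *For each $\delta\in(0,1)$ there is a constant $d_\delta$ such that, for $d\ge d_\delta$, $N\ge3$, $\alpha\in\mathcal A$ and $w\in\mathcal W_K$,*

$$
\mathbb P\big(|\hat\alpha_{\rm dy}-\alpha|>C_\delta\{NJ_\alpha(d)\}^{-1/2}\big)\le\delta.
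$$

This estimator has no tuning constant. It requires neither $K$ nor the position of $\alpha$ relative to $1/2$.

### B. Waiting-Time Estimator for Sparse Histories

Let $\tau=\tau_0\min(d,1)$ for a small constant $\tau_0$. Let $t_{ij}$ be the index of the $j$th edge with source $i$, and put $t_{i0}=0$. For $j\le n+1$ set

$$
\hat\xi_{ij}(\beta)=\frac{j^\beta}{\tau}\big\{\langle H_\beta(D(t_{ij}))\rangle-\langle H_\beta(D(t_{i,j-1}))\rangle\big\},
$$

with $\hat\xi_{ij}=\infty$ if that edge is not observed. At $\beta=\alpha$, these variables approximate independent exponentials whose rate depends on $i$ but not on $j$.

For $x\in[0,\infty]^{n+1}$ put $S=x_1+\dots+x_n$, $S^+=S+x_{n+1}$ and $\varphi(x)=x_1\cdots x_n(1-S)_+^2$. Define $\psi=(\psi_1,\dots,\psi_n)$ by

$$
\psi_j(x)=\partial_j\varphi(x)-\frac{n!}{(2n-1)!}(S^+)^{n-1}(1-S^+)_+^2, \tag{6}
$$

where a term with an infinite argument is zero. Suppose the coordinates are independent exponentials of rate $z$. Integration by parts for the first term and the gamma density for the second show that both have mean

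$$
\frac{z^{n+1}}{(2n-1)!}\int_0^1e^{-zs}s^{2n-1}(1-s)^2\,ds.
$$

Hence $\psi$ has mean zero for every rate. Let $\hat\alpha_{\rm wt}$ minimize the Euclidean norm of $\hat\Psi(\beta)=\sum_i\psi(\hat\xi_i(\beta))$ over $\mathcal A$.

**Proposition 3.** *For each $\delta\in(0,1)$ there is a choice of $\tau_0=\tau_0(\mathcal A,K,\delta)$ such that, for $N\ge3$, $T\ge1$, $\alpha\in\mathcal A$ and $w\in\mathcal W_K$,*

$$
\mathbb P\big(|\hat\alpha_{\rm wt}-\alpha|>C_\delta\{N\min(d,1)^{n+2}\}^{-1/2}\big)\le\delta.
$$

## VI. Concluding Remarks

Under the assumptions of Section III, one ordered history separates reinforcement from unknown node weights with fewer edges than nodes. Once the mean degree exceeds one, further edges add information only polylogarithmically if $\alpha\le1/2$. The slow improvement with the horizon is therefore a property of the estimation problem.

We do not obtain sharp constants or limit distributions, and we have not studied the estimators numerically. We also do not determine the rate of the profile-likelihood estimator of [1]. When both weight vectors have bounded ratio and $\log T\gg N$, the factor $\omega$ in (4) leaves a gap between our bounds. Finally, both estimators need the edge order, so they do not apply to terminal counts alone.

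---

# Supplementary Material

## S1. Deferred Proofs

### A. Conventions and Standard Tools

We write $X=\mathcal O(x)$ if each absolute moment of $X/x$ is bounded by a constant depending only on its order and on $(\mathcal A,K)$. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. Put $r=1/(1-\alpha)$, $J=J_\alpha(d)$ and

$$
v(k)=\sum_{1\le j\le k}j^{-2\alpha},\qquad\varepsilon(k)=k^{\alpha-1}v(k)^{1/2}.
$$

For real $k,k'\ge1$,

$$
\frac1{2k}\le\varepsilon(k)^2\le Ck^{-c},\qquad\varepsilon(k')\asymp\varepsilon(k)\ \text{ if }k'\asymp k,\qquad J=\sum_{j\le d}\varepsilon(j)^2. \tag{S1}
$$

An event is *negligible* at scale $k$ if its probability is $O(k^{-s})$ for every $s$. If $X=\mathcal O(\varepsilon(k))$, then $\{|X|>c\,\varepsilon(k)^{1/2}\}$ and $\{|X|>c\}$ are negligible.

For functions on $\mathcal A$ let $\|f\|_*=\sup(|f|+|f'|)$. We pass from pointwise to uniform moment bounds through

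$$
\sup_{\mathcal A}|f|\le|f(\alpha_-)|+\int_{\mathcal A}|f'|. \tag{S2}
$$

We use three standard results.

* **Martingale inequalities [17].** For $s\ge2$, the $L^s$ norm of the maximum of a martingale started at zero is at most $C_s$ times that of the square root of its quadratic variation. If the increments are bounded by a constant, the quadratic variation may be replaced by one plus the predictable variation. For $s\ge1$, the compensator of an increasing process has $L^s$ norm at most $s$ times that of the process.
* **Carbery–Wright inequality [18].** If $\Theta$ is a nonzero, nonnegative polynomial of degree at most two in a random vector with a log-concave density, then $\mathbb P(\Theta\le x\,\mathbb E\Theta)\le C\sqrt x$, with $C$ absolute.
* **Two-point bound [19].** Suppose two laws of the data, each a mixture over weights, have exponents $\theta$ apart and total variation distance at most $1/2$. Then every estimator has error at least $\theta/2$ with probability at least $1/4$, under some component of one of the mixtures.

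### B. Degree Fluctuations

Let $E_{ij}$ be independent standard exponentials. Give node $i$ its $l$th event at time $w_i^{-1}\sum_{j\le l}E_{ij}j^{-\alpha}$. By lack of memory, the labels of the successive events have the law of $(I_t)$ [10].

Scale the weights so that $w=p^{1-\alpha}$ with $\langle p\rangle=1$. Then $c\le p_i\le C$. Put $B_i(x)=\sum_{j\le x}(1-E_{ij})j^{-\alpha}$. Recall that $H_\alpha(l)=rl^{1-\alpha}+\zeta(\alpha)+O((l+1)^{-\alpha})$. For $k=t/N\ge1$ define

$$
e_i(k)=\frac{D_i(t)}{kp_i}-1,\qquad\eta_i(k)=\frac{B_i(kp_i)-\zeta(\alpha)}{(kp_i)^{1-\alpha}}.
$$

**Lemma S1.** *Write $\varepsilon=\varepsilon(k)$. There is a random variable $\kappa(k)$, common to all nodes, such that $e_i(k)$, $\eta_i(k)$ and $\kappa(k)$ are $\mathcal O(\varepsilon)$, and*

$$
e_i(k)=\kappa(k)+\eta_i(k)+\mathcal O(\varepsilon^{5/4}).
$$

*Proof.* Suppose node $i$ has $D$ events after running for time $\sigma$. Then

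$$
H_\alpha(D)-B_i(D)\le w_i\sigma<H_\alpha(D+1)-B_i(D+1).
$$

With $y_i=(D/(kp_i))^{1-\alpha}$ and $u=\sigma/(rk^{1-\alpha})$, this gives

$$
r(kp_i)^{1-\alpha}(y_i-u)=B_i(D)-\zeta(\alpha)+O\big((D+1)^{-\alpha}+|B_i(D+1)-B_i(D)|\big). \tag{S3}
$$

We have $\max_{l\le x}|B_i(l)|=\mathcal O(v(x)^{1/2})$, so $\eta_i=\mathcal O(\varepsilon)$. Also $v(2^mk)\le C(1+m)2^{m(1-2\alpha)_+}v(k)$ and $(1-2\alpha)_+\le1-\alpha-c$. Summing over dyadic ranges of $l$ yields

$$
\Lambda_i:=\sup_{l\ge0}\frac{1+|B_i(l)|+|B_i(l+1)|}{v(k)^{1/2}(1+l/k)^{(1-\alpha)/2}}=\mathcal O(1).
$$

Hence, pathwise and for every $\sigma$,

$$
|y_i-u|\le C\varepsilon\Lambda_i(1+y_i)^{1/2}. \tag{S4}
$$

Take $\sigma$ to be the time of the $t$th event, and write $\|x\|_s=\langle p|x|^s\rangle^{1/s}$. The degrees sum to $Nk$, so $\|y\|_r=1$. By Cauchy–Schwarz,

$$
|u-1|\le\|y-u\|_r\le C\varepsilon\|\Lambda\|_{2r}\|1+y\|_r^{1/2}=\mathcal O(\varepsilon). \tag{S5}
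$$

Now (S4) gives first $y_i=\mathcal O(1)$ and then $y_i-1=\mathcal O(\varepsilon)$. Therefore $e_i=y_i^r-1=r(y_i-1)+\mathcal O(\varepsilon^2)$. Set $\kappa=r(u-1)$.

It remains to show that $r(y_i-u)-\eta_i=\mathcal O(\varepsilon^{5/4})$. This difference is $\mathcal O(\varepsilon)$. We may thus assume that $\varepsilon$ is small, and discard the negligible event $|D-kp_i|>k\varepsilon^{1/2}$. The oscillation of $B_i$ over the window $|l-kp_i|\le k\varepsilon^{1/2}+1$ is $\mathcal O(k^{1/2-\alpha}\varepsilon^{1/4})$. By (S3), the difference is $\mathcal O(k^{-1/2}\varepsilon^{1/4})$, and (S1) completes the proof. ∎

### C. Proof of Proposition 2 (Dyadic Estimator)

Write $e_m,\eta_m,\varepsilon_m$ for the values at $k_m$. By (S1), $J\asymp\sum_{m=1}^Lk_m\varepsilon_m^2\ge cL$. Put

$$
\lambda_\beta=2^{\beta-1},\quad\lambda=\lambda_\alpha,\quad\gamma_\beta=\frac{1-\lambda_\beta}{1-\beta},\quad q_\beta=\frac{p^{1-\beta}}{\langle p^{1-\beta}\rangle},\quad Q_\beta=\operatorname{diag}(q_\beta)-\frac{q_\beta q_\beta^\top}N.
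$$

The matrix $Q_\beta$ is positive semidefinite and annihilates constants. It and its first two derivatives in $\beta$ have bounded operator norm.

*Step 1: expansion of the shares.* We claim that, in the norm $\|\cdot\|_*$,

$$
\frac{A_{im}(\beta)}{k_m^{1-\beta}}=p_i^{1-\beta}(\gamma_\beta+e_{im}-\lambda_\beta e_{i,m-1})+O(e_{im}^2+e_{i,m-1}^2+k_m^{-1}). \tag{S6}
$$

The left side is a Riemann sum of mesh $1/k_m$ for $\int x^{-\beta}dx$ between $p_i(1+e_{i,m-1})/2$ and $p_i(1+e_{im})$. This proves (S6) when $|e_{im}|,|e_{i,m-1}|\le1/2$. In all cases its norm is at most $C(1+|e_{im}|)$, because $\sup_\beta x^{-\beta}(1+|\log x|)$ is integrable at zero and bounded at infinity. This covers the remaining case.

Jensen's inequality over the $Nk_m/2$ edges of block $m$ gives

$$
\langle A_m(\beta)\rangle/k_m^{1-\beta}\ge\tfrac12\big(2\langle D_m^2\rangle/k_m^2\big)^{-\beta}.
$$

The reciprocal of the left side is therefore $\mathcal O(1)$, uniformly in $\beta$. Dividing (S6) by its average over $i$, we obtain, coordinatewise and in $\|\cdot\|_*$,

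$$
s_m(\beta)=q_\beta+\gamma_\beta^{-1}Q_\beta(e_m-\lambda_\beta e_{m-1})+\mathcal O(\varepsilon_m^2). \tag{S7}
$$

Since $|V_{im}|\le1$, the same two cases give $V_m=e_{m-1}-e_m+\mathcal O(\varepsilon_m^2)$.

*Step 2: the value at the true exponent.* Let $q=q_\alpha=w/\langle w\rangle$ and $l\in\{m+1,m+2\}$. Then $V_m^\top(s_l(\alpha)-q)=X_{ml}/\langle A_l(\alpha)\rangle$, where

$$
X_{ml}=\sum_{Nk_{l-1}<t\le Nk_l}\frac{V_{I_t,m}-\langle qV_m\rangle}{(D_{I_t}(t-1)+1)^\alpha}.
$$

The vector $V_m$ is known before this block starts. By (1), each summand has conditional mean proportional to $\sum_iw_i(V_{im}-\langle qV_m\rangle)=0$. The quadratic variation is

$$
\sum_i(V_{im}-\langle qV_m\rangle)^2\sum_{D_{i,l-1}<j\le D_{il}}j^{-2\alpha}=\mathcal O(N\varepsilon_m^2k_m^{1-2\alpha}).
$$

Here the inner sum is at most $Ck_m^{-2\alpha}D_{il}$ outside the negligible event $e_{i,l-1}<-1/2$, and is always at most $D_{il}$. Thus $k_m^\alpha X_{ml}=\mathcal O((Nk_m)^{1/2}\varepsilon_m)$.

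By Step 1, $k_m^{1-\alpha}/\langle A_l(\alpha)\rangle$ equals a bounded deterministic number plus $\mathcal O(\varepsilon_m)$. For fixed $l-m$, the variables $X_{ml}$ are orthogonal. Hence

$$
\mathbb E|G(\alpha)|\le C\Big(N\sum_mk_m\varepsilon_m^2\Big)^{1/2}+C\sum_m(Nk_m)^{1/2}\varepsilon_m^2\le C\sqrt{NJ}. \tag{S8}
$$

The last step uses Cauchy–Schwarz and $\sum_m\varepsilon_m^2\le C$.

*Step 3: dependence on $\beta$.* Insert (S7) and Lemma S1 into (5). The common terms $\kappa$ are annihilated by $Q_\beta$. Therefore $\mathbb E\|G-G^\circ\|_*\le CN\sum_mk_m\varepsilon_m^{9/4}$, where

$$
G^\circ(\beta)=\gamma_\beta^{-1}\sum_{m=1}^Lk_m(\eta_{m-1}-\eta_m)^\top Q_\beta\{\eta_{m+1}-\lambda_\beta\eta_m-\eta_{m+2}+\lambda_\beta\eta_{m+1}\}.
$$

By the definition of $\eta$, we have $\eta_m=\lambda\eta_{m-1}+\nu_m$. The variables $\nu_{im}=\mathcal O(k_m^{-1/2})$ are centered, mutually independent and independent of $\eta_0$. The expression in braces equals

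$$
(\lambda-\lambda_\beta)(1-\lambda)\eta_m+(1-\lambda+\lambda_\beta)\nu_{m+1}-\nu_{m+2}.
$$

For bounded deterministic $a_m$ and fixed $-1\le j<j'\le2$, orthogonality and (S2) give

$$
\mathbb E\Big\|\sum_{m=1}^La_mk_m\,\eta_{m+j}^\top Q_\beta\,\nu_{m+j'}\Big\|_*\le C\sqrt{NJ}. \tag{S9}
$$

As $d\to\infty$ we have $J\to\infty$, and $\varepsilon_m\le C2^{-cm}$. So both error bounds in this step are $o(NJ)$, uniformly in $N$, $\alpha$ and $w$. It follows that

$$
G(\beta)-G(\alpha)=\gamma_\beta^{-1}(1-\lambda)(\lambda-\lambda_\beta)\Gamma_\beta+(\beta-\alpha)R(\beta), \tag{S10}
$$

where $\mathbb E\sup|R|=o(NJ)$ and $\Gamma_\beta=\sum_{m=1}^Lk_m(\eta_{m-1}-\eta_m)^\top Q_\beta\eta_m$.

*Step 4: positivity of $\Gamma_\beta$.* Put

$$
z_m=k_m\eta_m^\top Q_\beta\eta_m,\qquad u_m=k_m\nu_m^\top Q_\beta\nu_m,\qquad\chi_m=k_m\eta_{m-1}^\top Q_\beta\nu_m.
$$

Then

$$
\Gamma_\beta=\sum_{m=1}^L(2\lambda z_{m-1}-z_m+\chi_m),\qquad z_m-2\lambda^2z_{m-1}-u_m-2\lambda\chi_m=0.
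$$

Multiply the second identity by $\lambda^{L-m}$, sum over $m$, and add it to the first. The coefficient of $z_L$ becomes zero and that of $z_0$ is nonnegative. For $0<m<L$, the coefficient of $z_m$ is $(2\lambda-1)(1-\lambda^{L-m})\ge c$. Thus

$$
\Gamma_\beta\ge c\sum_{m=1}^{L-1}z_m-\sum_{m=1}^L\lambda^{L-m}u_m+\sum_{m=1}^L(1-2\lambda^{L-m+1})\chi_m.
$$

The suprema over $\beta$ of the absolute values of the last two sums have means $O(N)$ and, by (S9), $O(\sqrt{NJ})$. Both are $o(NJ)$.

Moreover, $x^\top Q_\beta x=\sum_iq_{\beta,i}(x_i-\langle q_\beta x\rangle)^2\ge c\sum_i(x_i-\langle x\rangle)^2$. For every $\beta$, the first sum is therefore at least $c\Theta$, where

$$
\Theta=\sum_{m=1}^{L-1}k_m\sum_i(\eta_{im}-\langle\eta_m\rangle)^2.
$$

By independence across nodes, $\mathbb E\Theta\ge(1-N^{-1})\sum_{m,i}k_m\operatorname{Var}\eta_{im}\ge cNJ$ for large $d$. The variable $\Theta$ is a quadratic polynomial in finitely many $E_{ij}$, whose joint density is log-concave. By the Carbery–Wright inequality, $\Theta\ge c_\delta NJ$ with probability at least $1-\delta/4$.

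Together with (S10) and Markov's inequality, this shows that for $d\ge d_\delta$, with probability at least $1-\delta/2$,

$$
|G(\beta)-G(\alpha)|\ge c_\delta NJ|\beta-\alpha|\qquad\text{for all }\beta\in\mathcal A.
$$

Since $|G(\hat\alpha_{\rm dy})-G(\alpha)|\le2|G(\alpha)|$, the result follows from (S8). ∎

### D. Proof of Proposition 3 (Waiting-Time Estimator)

Use the exponential embedding, now scaled so that $\langle w\rangle=1$. Let $Z_i(s)$ count the events of node $i$ up to time $s$, and let $s_{ij}$ be their times. The error is at most one, so we may assume that $N\tau^{n+2}$ exceeds any given constant.

*Step 1: the clock.* Put $U_\beta(s)=\langle H_\beta(Z(s))\rangle$, $u_\beta(s)=\mathbb EU_\beta(s)$ and $\theta=\alpha-\beta$. Then

$$
u_\beta'(s)=\langle w\,\mathbb E(Z(s)+1)^\theta\rangle.
$$

Each $Z_i+1$ is dominated by a Yule process of rate $K$, so its moments are bounded for $s\le1$. By the forward equation, the derivatives of $u_\beta(s)$ in $(s,\beta)$ of each fixed order are bounded there. Also

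$$
u_\alpha(s)=s,\qquad u_\beta'(0)=1,\qquad u_\beta''(0)=h:=\langle w^2\rangle(2^\theta-1).
$$

Take $\tau_0$ so small that $3/4\le u_\beta'\le2$ on $[0,2\tau]$.

The process $H_\beta(Z_i(s))$ is $\int_0^sw_i(Z_i+1)^\theta$ plus a martingale of variance at most $Cs$. Its $\beta$-derivative has an analogous decomposition. Independence across nodes, Doob's inequality and (S2) give

$$
\mathbb E\,\Omega\le C\sqrt{\tau/N},\qquad\Omega:=\sup_\beta\sup_{s\le2\tau}|U_\beta(s)-u_\beta(s)|.
$$

*Step 2: random error.* Define $\xi_{ij}(\beta)=j^\beta\{u_\beta(s_{ij})-u_\beta(s_{i,j-1})\}/\tau$ if $s_{ij}\le2\tau$, and $\xi_{ij}=\infty$ otherwise. Let $\Psi(\beta)=\sum_i\psi(\xi_i(\beta))$. The truncation does not change $\psi$, because $j^\beta\ge1$ and $u_\beta(2\tau)\ge3\tau/2$. Without truncation, the $\xi_{ij}(\alpha)$ are independent exponentials of rate $w_i\tau$. Hence $\mathbb E\Psi(\alpha)=0$.

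The summands of $\Psi$ are independent, bounded and $C$-Lipschitz in $\beta$. The $i$th vanishes unless $Z_i(2\tau)\ge n$, an event of probability at most $C\tau^n$. By (S2),

$$
\mathbb E\sup_\beta|\Psi-\mathbb E\Psi|\le C\sqrt{N\tau^n}.
$$

With probability at least $1-C\tau_0-C(N\tau)^{-1/2}$, at most $T$ events occur by time $2\tau$ and $\Omega\le\tau/2$. In that case all events up to $2\tau$ are observed. Later events do not affect $\hat\Psi$, since $U_\beta(2\tau)\ge\tau$. As both terms of (6) are Lipschitz,

$$
\sup_\beta|\hat\Psi-\Psi|\le C\tau^{-1}\Omega\cdot\#\{i:Z_i(2\tau)\ge n\}.
$$

Apply Markov's inequality to each factor, and note that $(N\tau)^{-1/2}N\tau^n\le\sqrt{N\tau^n}$. For small $\tau_0$ we obtain, with probability at least $1-\delta$,

$$
\sup_\beta|\hat\Psi(\beta)-\mathbb E\Psi(\beta)|\le C_\delta\sqrt{N\tau^n}. \tag{S11}
$$

*Step 3: the mean.* The first $l$ event times of node $i$ have density

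$$
(l!)^\alpha w_i^l\exp\Big\{-w_i\sum_{j\le l}j^\alpha(s_j-s_{j-1})\Big\}.
$$

Substitute $u_\beta(s_j)=\tau\sum_{m\le j}m^{-\beta}x_m$. On $\{x_1+\dots+x_l\le1\}$, the densities of $(\xi_{i1},\dots,\xi_{il})$ sum over $i$ to

$$
N\tau^l(l!)^\theta\,\frac{\big\langle w^l\exp\{-w\sum_{j\le l}j^\alpha(s_j-s_{j-1})\}\big\rangle}{\prod_{j\le l}u_\beta'(s_j)}.
$$

The fraction is smooth in $(\tau,\beta)$, with bounded derivatives. Put $M=(n!)^\theta\langle w^n\rangle$, $\mu=\langle w^{n+1}\rangle/\langle w^n\rangle$ and

$$
b_j=\mu j^\theta+h(n+1-j)j^{-\beta},\qquad1\le j\le n+1.
$$

Taylor expansion in $\tau$ shows that the summed densities for $l=n$ and $l=n+1$ are, respectively,

$$
N\tau^nM\Big\{1-\tau\sum_{j\le n}b_jx_j+O(\tau^2)\Big\},\qquad N\tau^{n+1}M\{b_{n+1}+O(\tau)\},
$$

with remainders measured in $\|\cdot\|_*$.

Let $\Phi=\int_{\mathbb R_+^n}\varphi>0$. Then $\int\partial_j\varphi=0$ and $\int x_m\partial_j\varphi=-\Phi\mathbf 1\{m=j\}$. The term subtracted in (6) has integral $\Phi$ over $\mathbb R_+^{n+1}$. Therefore

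$$
\mathbb E\Psi_j(\beta)=N\tau^{n+1}\{M\Phi(b_j-b_{n+1})+R_j(\beta)\},\qquad\|R_j\|_*\le C\tau. \tag{S12}
$$

At $\beta=\alpha$, both $\mathbb E\Psi_j$ and $b_j-b_{n+1}$ vanish. Hence $|R_j(\beta)|\le C\tau|\theta|$.

*Step 4: identification.* We have $j^\beta(b_j-b_{n+1})=\theta f(j)$, where

$$
f(x)=\mu x^\beta\,\frac{x^\theta-(n+1)^\theta}{\theta}+\langle w^2\rangle\frac{2^\theta-1}\theta\,(n+1-x).
$$

Extend $f$ to $\theta=0$ by continuity. We claim that $f(1),\dots,f(n)$ cannot all vanish.

If $n=2$, then

$$
2f(2)-f(1)=\mu3^\alpha\,\frac{g(\alpha)-g(\beta)}{\alpha-\beta},
$$

with the quotient read as $g'(\alpha)$ at $\theta=0$. This is nonzero because $g'$ has no zero on $\mathcal A$.

If $n=3$, then $f$ is a nontrivial combination of $1,x,x^\alpha,x^\beta$, or of $1,x,x^\alpha,x^\alpha\log x$ at $\theta=0$. Since $\alpha,\beta\in(0,1)$, its second derivative has at most one positive zero. By Rolle's theorem, $f$ has at most three. As $f(4)=0$, the claim follows.

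The parameters $(\alpha,\beta,\mu,\langle w^2\rangle)$ lie in the compact set $\mathcal A^2\times[1/K,K]^2$. Hence $\max_j|b_j-b_{n+1}|\ge c|\theta|$. For small $\tau_0$, (S12) gives $|\mathbb E\Psi(\beta)|\ge cN\tau^{n+1}|\beta-\alpha|$. On the event (S11), it follows that $|\hat\alpha_{\rm wt}-\alpha|\le C_\delta(N\tau^{n+2})^{-1/2}$. ∎

### E. Proof of Theorem 1 (Upper Bound)

Use $\hat\alpha_{\rm dy}$ when $d\ge d_\delta$ and $\hat\alpha_{\rm wt}$ otherwise. For $1\le d<d_\delta$ we have $J\le C_\delta$, so Proposition 3 gives the required order there too. The law of the sources does not involve $\tilde w$. ∎

### F. Proof of Proposition 1 (Local Information)

*(i) Sources.* Let $w=p^{1-\alpha}$ as in Section S1-B. After $t$ edges, put $k=t/N$ and $x_i=(D_i(t)+1)/\{p_i(k+1)\}$, so that $\langle px\rangle=1$. Under $(\beta,p^{1-\beta})$, the next source is $i$ with probability proportional to $p_ix_i^\beta$. This is an exponential family in $\beta$ with statistic $\log x_i$. The one-step divergence is therefore at most

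$$
\frac{(\alpha-\alpha')^2}2\sup_{\beta\in\mathcal A}\frac{\langle px^\beta\log^2x\rangle}{\langle px^\beta\rangle}\le C(\alpha-\alpha')^2\langle p(x-1)^2\rangle\langle px^2\rangle.
$$

We used $x^\beta\log^2x\le C(x-1)^2$, and Jensen's inequality in the form $\langle px^\beta\rangle\ge\langle px^2\rangle^{\beta-1}\ge\langle px^2\rangle^{-1}$.

By Lemma S1, $x_i-1=\mathcal O(\varepsilon(k\vee1))$; for $k<1$, use $D_i(t)\le D_i(N)$. The chain rule for KL and (S1) now give (i).

*(ii) Targets.* All weights now equal one. Put

$$
S_i^\beta(t)=\sum_{j\ne i}(\tilde D_j(t)+1)^\beta,\qquad\Xi_t=\sup_{i,\beta}\frac{N(k+1)^\beta}{S_i^\beta(t)},\qquad\tilde x_j=\frac{\tilde D_j(t)+1}{k+1}.
$$

As in (i), the one-step divergence of the target given the source is at most $C(\alpha-\alpha')^2\,\Xi_t\langle(\tilde x-1)^2\rangle$. It suffices to prove that

$$
\Xi_t=\mathcal O(1),\qquad\tilde x_j-1=\mathcal O(\omega\,\varepsilon(k\vee1)).
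$$

For $k<1$ the first bound is trivial, and the second follows by monotonicity from $\tilde D_j(N)=\mathcal O(1)$, shown below. So let $k\ge1$.

Generate the targets from a fresh copy of the exponential embedding, pausing the clock of the current source at each step. Let $\sigma$ be the total time after $t$ steps, and $\sigma_j\le\sigma$ the running time of node $j$. Then $\sum_j\sigma_j=(N-1)\sigma$. Put

$$
y_j=(\tilde D_j(t)/k)^{1-\alpha},\qquad u_j=\sigma_j/(rk^{1-\alpha}),\qquad u_*=\sigma/(rk^{1-\alpha}).
$$

Inequality (S4) holds for each pair $(y_j,u_j)$. As in (S5), $\|y\|_r=1$ and $\|y-u\|_r=\mathcal O(\varepsilon(k))$. Since $\frac23u_*\le\langle u\rangle\le\|u\|_r\le u_*$, we get $u_*=\mathcal O(1)$. Then (S4) gives $y_j=\mathcal O(1)$, that is, $\tilde D_j(t)=\mathcal O(k)$.

Outside a negligible event, $\|y-u\|_r\le1/20$. In that case $19/20\le u_*\le2$, and for every $i$,

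$$
\sum_{j\ne i}\min(y_j,2)\ge(N-2)u_*-N/20\ge N/4.
$$

At least $N/16$ indices $j\ne i$ then have $y_j\ge1/8$, so $\Xi_t\le C$. In all cases $\Xi_t\le C(k+1)$. Hence $\Xi_t=\mathcal O(1)$.

Next fix $j\ne l$, and put $Y_t=H_\alpha(\tilde D_j(t))-H_\alpha(\tilde D_l(t))$. Let $\pi_i$ be the current source probabilities and $S_i=S_i^\alpha$. The conditional mean of the next increment of $Y$ is

$$
\frac{\pi_l-\pi_j}{S_l}+\pi_j\Big(\frac1{S_l}-\frac1{S_j}\Big).
$$

The second term has sign opposite to $Y$, and the increments of $Y$ are bounded by one. Let $\mathcal M$ be the martingale part of $Y$. Summing from the last time at which $Y$ was zero or had the opposite sign gives

$$
|Y_t|\le1+2\max_{s\le t}|\mathcal M_s|+\sum_{s<t}\frac{|\pi_l(s)-\pi_j(s)|}{S_l(s)}.
$$

The squared increments of $Y$ sum to $v(\tilde D_j(t))+v(\tilde D_l(t))=\mathcal O(v(k))$. The compensator of this sum bounds the predictable variation of $\mathcal M$, so $\max_{s\le t}|\mathcal M_s|=\mathcal O(v(k)^{1/2})$.

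By the estimates in (i), $\pi_l(s)-\pi_j(s)=\mathcal O(N^{-1}\varepsilon(1\vee s/N))$. With the bound on $\Xi_s$, the last sum is

$$
\mathcal O\Big(N^{-1}\sum_{m\le k}\frac{v(m)^{1/2}}m\Big)=\mathcal O(\omega\,v(k)^{1/2}).
$$

Therefore $y_j-y_l=(Y_t+O(1))/(rk^{1-\alpha})=\mathcal O(\omega\varepsilon(k))$. Since $\|y\|_r=1$,

$$
|y_j-1|\le\Big(N^{-1}\sum_l|y_j-y_l|^r\Big)^{1/r}=\mathcal O(\omega\varepsilon(k)).
$$

Together with $y_j=\mathcal O(1)$, this gives the bound on $\tilde x_j-1$. ∎

### G. Proof of Theorem 2 (Lower Bound)

*Histories with $d\ge1$.* Take unit out-weights, $\alpha=\alpha_-$ and $\alpha'=\alpha+2c\rho_\alpha$. Since $J_\alpha$ is nondecreasing in $\alpha$, we have $\rho_{\alpha'}\le\rho_\alpha$. For small $c$, Proposition 1(i) and Pinsker's inequality bound the total variation distance between the source laws by $1/4$.

Use $\tilde w=(R^2,R,1,\dots,1)$ under both exponents. As $R\to\infty$, the targets equal a fixed function of the sources with probability tending to one. For large $R$ the full histories are thus within distance $1/2$, and the two-point bound gives (3). For (4), use unit in-weights, $\alpha'=\alpha+2c\rho_\alpha/\omega$ and Proposition 1(ii).

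For any constant $d_0>0$, the range $d_0<d<1$ follows from the case $T=N$, since discarding edges cannot increase total variation. It remains to treat $d\le d_0$. We do so with both weight vectors in $[1,3]^N$, which proves (3) and (4) together.

*Step 1: one node under a prior.* Fix five points of $[1,3]$, including $1$ and $3$. Draw the weights independently from a law $F$ that charges all five. Let $m_l$ be its $l$th moment, and put

$$
M_l=(l!)^\alpha m_l,\qquad\mu_l=m_{l+1}/m_l,\qquad\Delta_j=(j+1)^\alpha-j^\alpha.
$$

Run the embedding on the time scale $s=\phi(u)=u-\mu_1\Delta_1u^2/2$ for $0\le u\le\tau$, where $\tau$ is now a small number to be chosen. A common increasing time change preserves the order of events. The nodes are independent and identically distributed. The density of exactly $l$ events at $u_1<\dots<u_l$ is

$$
f_l(u)=(l!)^\alpha\prod_{j\le l}\phi'(u_j)\int w^l\exp\Big\{-w\Big[(l+1)^\alpha\phi(\tau)-\sum_{j\le l}\Delta_j\phi(u_j)\Big]\Big\}\,dF(w).
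$$

For $1\le l\le4$,

$$
f_l(u)=M_l-M_{l+1}\tau+M_l\sum_{j\le l}(\mu_l\Delta_j-\mu_1\Delta_1)u_j+O(\tau^2). \tag{S13}
$$

The first derivatives of the remainder in $\alpha$ and in the masses of $F$ are also $O(\tau^2)$.

The sum in (S13) vanishes for $l=1$. To describe it for $l=2$, put $c_1=M_2/M_1$, $c_2=M_3/M_2$ and

$$
x=\mu_1\Delta_1=c_1(1-2^{-\alpha}),\qquad y=2^\alpha(\mu_2-\mu_1)=(2/3)^\alpha c_2-c_1.
$$

Thus $x$ measures reinforcement and $y$ measures heterogeneity. The two coefficients are

$$
\mu_2\Delta_1-\mu_1\Delta_1=\frac{xy}{c_1},\qquad\mu_2\Delta_2-\mu_1\Delta_1=c_2-c_1-(x+y). \tag{S14}
$$

Both are symmetric in $x$ and $y$.

*Step 2: two matched priors.* For every small $\theta>0$ we construct $(\alpha,F)$ and $(\alpha',F')$, with $\alpha,\alpha'\in\mathcal A$ and $\alpha'-\alpha=\theta$, having these properties:

* all masses are at least $c$, and those of $F$ and $F'$ differ by $O(\theta)$;
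* $M_1,\dots,M_4$ agree;
* if $n=3$, the coefficients (S14) also agree.

The five masses are affine functions of $(m_1,\dots,m_4)$, because a Vandermonde matrix is invertible. Any $O(\theta)$ change in the moments of a fixed law with positive masses is therefore realized by an $O(\theta)$ change in the masses. For $n=2$, take $\alpha=\alpha_-$ and $F$ uniform, and give $F'$ the moments $M_l/(l!)^{\alpha'}$.

For $n=3$, the intermediate value theorem gives $\alpha<\alpha_*<\alpha'=\alpha+\theta$ with $g(\alpha)=g(\alpha')$. The ratio $m_1m_3/m_2^2$ equals $1$ for a point mass. It equals $4/3$ for masses $9/10$ and $1/10$ at the points $1$ and $3$. By continuity, some law $F_*$ with five positive masses has ratio $2-2^{-\alpha_*}=1.26\ldots$

Take $M_1,M_2,M_4$ from $(\alpha_*,F_*)$, and define $M_3$ by

$$
c_2/c_1=M_1M_3/M_2^2=(3/2)^{\alpha+\alpha'}g(\alpha).
$$

At $\alpha=\alpha'=\alpha_*$ this is the value belonging to $(\alpha_*,F_*)$. Hence there are laws $F$ and $F'$, within $O(\theta)$ of $F_*$, with moments $M_l/(l!)^\alpha$ and $M_l/(l!)^{\alpha'}$. Since $g(\alpha)=g(\alpha')$,

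$$
y=c_1\{(3/2)^{\alpha'}g(\alpha')-1\}=c_1(1-2^{-\alpha'})=x'.
$$

In the same way $y'=x$. Thus the coefficients (S14) agree.

*Step 3: Hellinger distance.* Let $f_l'$ denote the densities under $(\alpha',F')$, with its own time change. By (S13),

$$
|f_1-f_1'|\le C\theta\tau^2,\qquad|f_2-f_2'|\le C\theta\tau^{n-1},\qquad|f_l-f_l'|\le C\theta\tau\quad(l=3,4).
$$

For small $\tau$ these densities are at least $c$, and the $l$th has a domain of volume $\tau^l/l!$. Their contribution to $\sum_l\int(\sqrt{f_l}-\sqrt{f_l'})^2$ is at most

$$
C\theta^2(\tau^5+\tau^{2n}+\tau^5+\tau^6)\le C\theta^2\tau^{n+2}.
$$

For $l\ge5$, the formula for $f_l$ gives $|\log(f_l/f_l')|\le C\theta l^2$ and $\int(f_l+f_l')\le2(3\tau)^l$. These terms contribute at most $C\theta^2\tau^5$. Finally, $f_0\ge1/2$ and

$$
|f_0-f_0'|\le\sum_{l\ge1}\int|f_l-f_l'|\le C\theta\tau^3.
$$

The squared Hellinger distance for one node is therefore at most $C\theta^2\tau^{n+2}$. For all $N$ nodes, the total variation distance is at most $C\theta(N\tau^{n+2})^{1/2}$.

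*Step 4: return to the edge history.* Each node has an event by time $\tau$ with probability at least $\tau/4$. Set $\tau=C_1d$, choosing first $C_1$ large and then $d_0$ small. By Chebyshev's inequality, at least $T$ events occur by time $\tau$ with probability at least $0.99$ under each prior. Take $\theta=c\min\{1,(Nd^{n+2})^{-1/2}\}$ with $c$ small. The two mixture laws of $(I_1,\dots,I_T)$ are then within total variation distance $1/10$.

Draw the in-weights independently from the same prior as the out-weights. Let $(\tilde I_t)$ be the urn sequence that they generate without self-loop exclusion. It is an independent copy of $(I_t)$. The actual targets can be coupled to equal $\tilde I_t$ until the first $t$ with $\tilde I_t=I_t$. By symmetry of the prior, $\mathbb P(\tilde I_t=I_t)=1/N$, so the coupling fails with probability at most $d$.

The two laws of the full history are thus within distance $1/5+2d\le1/2$. The two-point bound completes the proof. ∎

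### H. Proof of Corollary 1 (Number of Edges Required)

The stated condition is equivalent to $Nd^{n+2}\to\infty$, and it implies $T\to\infty$. For $d\ge1$ we have $NJ_\alpha(d)\ge cN(1+\log d)\ge c\log T$. Hence $\sup_\alpha\rho_\alpha\to0$, and Theorem 1 with $\delta$ decreasing slowly enough gives a uniformly consistent estimator.

Conversely, suppose $Nd^{n+2}$ is bounded along a subsequence. Each of its terms has either $d\le1$, or $N$ and $T$ below a fixed bound. So $\rho_\alpha/\omega$ is bounded away from zero, and (4) excludes uniform consistency over both classes. ∎
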